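\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\oas}{\textup{\textsc{oas}}}
\newcommand{\ra}{\textup{\textsc{ra}}}
\newcommand{\mc}{\textup{\textsc{mc}}}
\newcommand{\mcc}{\textup{\textsc{mcc}}}
\newcommand{\med}{\textup{\textsc{med}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{obs}{Observation}

\title{Characterizing Overlapping Agenda Separability\\ in Two Classes of Judgment Aggregation Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A judgment aggregation rule satisfies \emph{overlapping agenda separability} if it can be applied separately to two sub-agendas that interact only through their common issues, whenever the results agree on these issues. Lang, Slavkovik and Vesic showed that the ranked agenda and maximal Condorcet rules have this property, and asked for a characterization. We answer for two classes of rules defined on all constrained agendas. The first consists of the rules that maximize a strict partial order depending only on who supports the judgments on which two sets differ. Such a rule has the property if and only if it accepts judgments sequentially, following an interval order on coalitions. The second consists of the neutral rules whose outcomes survive every compatible strengthening of the integrity constraint. In this class we determine all minimal rules with the property, and we show that every anonymous and monotone rule with the property returns all outcomes of the ranked agenda rule.
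\end{abstract}

\section{Introduction}

A group that has to take a position on logically connected issues cannot always follow the majority on each of them, since the majority judgments may contradict one another. Many rules have been designed to resolve such conflicts; see the taxonomy of Lang et al.~\cite{taxonomy}. They do so by letting the decision on one issue depend on the opinions about others, and it is natural to ask how far this dependence should reach.

Lang, Slavkovik and Vesic~\cite{LSV} proposed two ways of limiting it. \emph{Agenda separability} lets logically independent parts of the agenda be treated separately. \emph{Overlapping agenda separability} (\oas) extends this to parts that become independent once their common issues are fixed. The first property is widespread, but the second is not. Among the rules examined in~\cite{LSV}, it holds only for the maximal Condorcet rule \mc\ and the ranked agenda rule \ra. It fails, in particular, for the median rule \med\ and the maxcard Condorcet rule \mcc. These results are obtained rule by rule, and the paper ends by asking for a characterization of the rules that satisfy either property.

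We are not aware of a later answer for \oas. The closest work is that of Nehring and Pivato, who axiomatize the additive majority rules~\cite{NP19} and the median rule~\cite{NP22} with the help of combinations of independent aggregation problems. Their results do not concern overlapping agendas, and we shall see that their rules violate \oas. Sequential rules with an exogenous order of issues have been studied by List~\cite{List} and by Peleg and Zamir~\cite{PZ}, and were related to \mc\ by Nehring, Pivato and Puppe~\cite{NPP}. In our results no order is given in advance: its existence is a consequence of separability.

We prove two main results, for any fixed number of agents and for rules defined on all constrained agendas. The first concerns \emph{dominance rules}, which return the undominated sets of a strict partial order that depends only on who supports the judgments on which two sets differ. This class includes \mc, \ra, \mcc, \med, the leximax rule and all additive majority rules. We show that a dominance rule satisfies \oas\ if and only if it is an \emph{interval rule}: every coalition has an interval of priorities, and judgments are accepted one by one in any order compatible with the intervals of their supporters (Theorem~\ref{thm:interval}).

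The second result assumes no dominance relation. It needs only neutrality and \emph{contraction}: an outcome should remain an outcome when we add a constraint satisfied by it and by all agents. Every such rule that satisfies \oas\ contains a sequential rule given by a ranking of coalitions, and these sequential rules are exactly the minimal ones (Theorem~\ref{thm:minimal}). If the rule is also anonymous and monotone, it contains \ra\ (Theorem~\ref{thm:ra}). Thus \ra\ is the finest rule with these five properties, and none of its ties can be broken without giving up one of them.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:interval} defines interval rules and shows that they satisfy \oas. Sections~\ref{sec:dominance} and~\ref{sec:finest} contain the two main results and their consequences. Section~\ref{sec:discussion} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

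We use the framework of~\cite{LSV}. An \emph{issue} is a pair $\{\varphi,\neg\varphi\}$ of contingent propositional formulas, and an \emph{agenda} $\A$ is a finite union of issues. It comes with a consistent \emph{integrity constraint} $\Gamma$, which its sub-agendas inherit. Consistency always means consistency with $\Gamma$. A \emph{complete judgment set} contains exactly one formula of each issue, and $\JJ_\A$ is the set of consistent complete judgment sets.

The set of agents is $N=\{1,\dots,n\}$, and any subset of $N$ is a \emph{coalition}. In a \emph{profile} $P=\langle J_1,\dots,J_n\rangle\in\JJ_\A^n$, the \emph{support} of $\varphi$ is $C(\varphi)=\{i\mid\varphi\in J_i\}$. The majoritarian set is $m(P)=\{\varphi\mid |C(\varphi)|>n/2\}$. A \emph{rule} $R$ assigns to every constrained agenda and profile a non-empty set $R(P)\subseteq\JJ_\A$ of \emph{outcomes}. We write $R\subseteq R'$, and say that $R'$ \emph{contains} $R$, if $R(P)\subseteq R'(P)$ always holds.

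\begin{definition}[\cite{LSV}]
Two sub-agendas with $\A_1\cup\A_2=\A$ form an \emph{independent overlapping decomposition} (IOD) if $J^1\cup J^2\in\JJ_\A$ whenever $J^1\in\JJ_{\A_1}$ and $J^2\in\JJ_{\A_2}$ agree on $\A_1\cap\A_2$. A rule $R$ satisfies \oas\ if the following holds for every IOD and every profile $P$, with restrictions $P_1$ and $P_2$. If every member of $R(P_1)$ agrees with every member of $R(P_2)$ on $\A_1\cap\A_2$, then
\[R(P)=\{J^1\cup J^2\mid J^1\in R(P_1),\ J^2\in R(P_2)\}.\]
\end{definition}

We also use the following properties.
\begin{description}
\item[Neutrality.] The rule commutes with every bijection between constrained agendas that preserves negation, consistency and inconsistency. The bijection may exchange $\varphi$ and $\neg\varphi$.
\item[$G$-invariance.] For a group $G$ of permutations of $N$, permuting the agents by an element of $G$ does not change the outcomes. For the group of all permutations this is \emph{anonymity}.
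\item[Monotonicity.] If $\varphi\in J\in R(P)$, and a profile $P'$ is obtained from $P$ when one agent replaces $\neg\varphi$ by $\varphi$, then $J\in R(P')$.
\item[Contraction.] If $\Gamma'\models\Gamma$ and all sets in $P$ are consistent with $\Gamma'$, then every outcome under $\Gamma$ that is consistent with $\Gamma'$ is an outcome under $\Gamma'$.
\end{description}
Contraction is Chernoff's condition~\cite{Chernoff}, and corresponds to postulate (IC7) of belief merging~\cite{KPP}. We require it only when the profile stays consistent.

For neutral rules we may forget the formulas, as in binary aggregation~\cite{GE}. Choose one formula in each issue, let $K$ be the set of chosen formulas, and identify $J$ with $J\cap K$. A \emph{problem} on $K$ is a family $X\subseteq 2^K$, with a support $C(a)$ for each $a\in K$, such that $X$ contains the set $\{a\mid i\in C(a)\}$ of every agent $i$. We also call the elements of $K$ issues, and a subset of $K$ is consistent if it lies in a member of $X$. Every problem is realized by atoms and a suitable constraint, so a neutral rule defines a set $R(X)\subseteq X$. For $K=\emptyset$ the only outcome is $\emptyset$.

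Sub-agendas correspond to projections. Let $X_1$ and $X_2$ be problems on $K_1$ and $K_2$ with the same supports and the same projection on $K_1\cap K_2$. Their \emph{join}
\[X_1\bowtie X_2=\{x\subseteq K_1\cup K_2\mid x\cap K_1\in X_1,\ x\cap K_2\in X_2\}\]
is a problem with projections $X_1$ and $X_2$, and these form an IOD of it. If $K_1\cap K_2=\emptyset$ we write $X_1\times X_2$. In that case the premise of \oas\ is automatic, so a neutral rule with \oas\ satisfies
\begin{equation}\label{eq:product}
R(X_1\times X_2)=R(X_1)\times R(X_2).
\end{equation}

Finally, consider the problem $2^{\{a\}}$ with $C(a)=C$. We call $C$ \emph{winning} if its only outcome is $\{a\}$, and \emph{losing} if its only outcome is $\emptyset$. By neutrality, $C$ is losing if and only if $N\setminus C$ is winning.

\section{Interval Rules}\label{sec:interval}

To \emph{scan} an agenda in a given linear order is to go through its formulas and accept each one that is consistent with those already accepted. The result belongs to $\JJ_\A$. The rule \ra\ scans in every order of non-increasing support size. The rule \mc\ scans in every order that begins with $m(P)$; equivalently, it returns the extensions of the maximal consistent subsets of $m(P)$. The next definition covers both.

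\begin{definition}[Interval rule]
Let $\ell,h:2^N\to\mathbb R$ with $\ell\le h$, and write $\ell(\varphi)$ and $h(\varphi)$ for their values at $C(\varphi)$. A linear order on $\A$ is \emph{admissible} if $\varphi$ precedes $\psi$ whenever $\ell(\varphi)>h(\psi)$. The \emph{interval rule} of $(\ell,h)$ returns the results of the scans in all admissible orders.
\end{definition}

The following lemma gives two other descriptions. Condition (b) extends the stacks of Zavist and Tideman~\cite{ZT}. Conditions (a) and (c) parallel the completion-optimal and Pareto-optimal database repairs of Staworko, Chomicki and Marcinkowski~\cite{SCM}. For \ra, a form of (c) appears in~\cite{taxonomy}.

\begin{lemma}\label{lem:stack}
For an interval rule and $J\in\JJ_\A$, the following are equivalent:
\begin{itemize}
\item[(a)] $J$ is an outcome;
\item[(b)] every $\varphi\in\A\setminus J$ is inconsistent with $\{\psi\in J\mid h(\psi)\ge\ell(\varphi)\}$;
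\item[(c)] no $J'\in\JJ_\A\setminus\{J\}$ satisfies $\max_{\varphi\in J'\setminus J}\ell(\varphi)>\max_{\psi\in J\setminus J'}h(\psi)$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction along the order, a scan returns $J$ if and only if every $\varphi\notin J$ is inconsistent with the earlier members of $J$. In an admissible order, every $\psi$ before $\varphi$ has $h(\psi)\ge\ell(\varphi)$, so (a) implies (b). Conversely, give the score $h$ to members of $J$ and the score $\ell$ to the other formulas. Sort by decreasing score, putting members of $J$ first in ties. This order is admissible, and under (b) its scan returns $J$. Finally, (b) fails exactly when some $J'\in\JJ_\A$ contains a formula $\varphi\notin J$ and all $\psi\in J$ with $h(\psi)\ge\ell(\varphi)$. This is the negation of (c).
\end{proof}

\begin{example}\label{ex:tolerance}
For $d\ge0$, let $R_d$ give the interval $[\,|C|,|C|+d\,]$ to every strict majority $C$, and $[0,0]$ to all other coalitions. One majority then takes precedence over another only if it is larger by more than $d$ agents. Condition (b) shows that $R_0=\ra$, and that $R_d=\mc$ for $d\ge n/2$.

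Let $n=5$ and $\Gamma=\neg(p\wedge q\wedge r\wedge s)$, and let $p,q,r,s$ have supports $N$, $\{1,2,3,4\}$, $\{1,2,5\}$ and $\{3,4,5\}$. Every outcome of these rules rejects exactly one atom. Under \ra\ it is $r$ or $s$, under $R_1$ it is $q$, $r$ or $s$, and under \mc\ it is any of the four.
\end{example}

We first extend Proposition~4 of~\cite{LSV} to all interval rules. The idea of restricting the scan order to the two sub-agendas comes from the sketch given there for \ra.

\begin{proposition}\label{prop:oas}
Every interval rule satisfies \oas.
\end{proposition}

\begin{proof}
Consider an IOD and a profile for which the premise of \oas\ holds. If $J^1\in R(P_1)$ and $J^2\in R(P_2)$, then $J^1\cup J^2\in\JJ_\A$. The union inherits condition (b) from its parts, so it is an outcome.

Conversely, let $J$ be obtained from an admissible order on $\A$. The restrictions of this order are admissible, and yield $J^1\in R(P_1)$ and $J^2\in R(P_2)$. By the premise, $J^1\cup J^2\in\JJ_\A$. Every formula outside this union is inconsistent with earlier members of the union. So the scan of $\A$ returns the union, and $J=J^1\cup J^2$.
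\end{proof}

\section{Dominance Rules}\label{sec:dominance}

Many rules compare two judgment sets by looking at the issues on which they differ, and at who takes which side on these issues.

\begin{definition}[Dominance rule]
Let $\mathcal D$ be a set of finite multisets of coalitions. For complete judgment sets $J$ and $J'$, consistent or not, say that $J'$ \emph{dominates} $J$ if the multiset of supports of the formulas in $J\setminus J'$ belongs to $\mathcal D$. Suppose that this relation is irreflexive and transitive for every agenda and profile. The associated \emph{dominance rule} returns the members of $\JJ_\A$ that no member of $\JJ_\A$ dominates.
\end{definition}

The supports in $J'\setminus J$ are the complements of those in $J\setminus J'$, so they need no separate mention. Dominance rules are neutral and satisfy contraction. They need not be anonymous, monotone or majoritarian.

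Maximizing $\sum_{\varphi\in J}w(C(\varphi))$, for a function $w$ with values in an ordered abelian group, gives a dominance rule. This covers \med, where $w(C)=|C|$, and \mcc, where $w$ is the indicator of strict majorities. It also covers the leximax rule and the additive majority rules~\cite{NP19,taxonomy}.

\begin{obs}\label{obs:dominance}
Every interval rule is a dominance rule, for the relation in Lemma~\ref{lem:stack}(c).
\end{obs}

\begin{proof}
Only transitivity needs checking. Suppose that $J''$ dominates $J'$ and $J'$ dominates $J$. Let $\varphi$ maximize $\ell$ on $(J'\setminus J)\cup(J''\setminus J')$. Then $\ell(\varphi)>h(\psi)$ for all $\psi$ in $L=(J\setminus J')\cup(J'\setminus J'')$. In particular $\varphi\notin L$, which gives $\varphi\in J''\setminus J$. Since $J\setminus J''\subseteq L$, the set $J''$ dominates $J$.
\end{proof}

\begin{theorem}\label{thm:interval}
A dominance rule satisfies \oas\ if and only if it is an interval rule.
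\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:oas}. Let $R$ be a dominance rule that satisfies \oas. Call a multiset \emph{bad} if it is in $\mathcal D$ and \emph{safe} otherwise, and write $+$ for the sum of multisets. The empty multiset is safe, and $\{C\}$ is bad exactly when $C$ is losing. A sum of bad multisets is bad, by transitivity applied to changes on disjoint sets of issues. Each pair $\{C,N\setminus C\}$ is safe, since otherwise two judgment sets would dominate each other.

Call a coalition \emph{possible} if it is the support of a formula in some outcome of some profile. Non-losing coalitions are possible. Call $C$ \emph{absolute} if $N\setminus C$ is not possible. Absolute coalitions are winning, and a formula with absolute support belongs to every outcome. In Steps 1--4, all multisets consist of possible coalitions.

\medskip\noindent\textbf{Step 1.} \emph{A sum of safe multisets is safe.}

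Let $M_1$ and $M_2$ be safe. By taking products and using~\eqref{eq:product}, we find for $j=1,2$ an outcome that contains a set $L_j$ of formulas whose supports form $M_j$. Choosing the formulas of this outcome as $K_j$, we get a problem $X_j$ on $K_j$ with $K_j\in R(X_j)$. Add $K_j\setminus L_j$ to $X_j$. Since $M_j$ is safe, $K_j$ is still an outcome. Taking $K_1$ and $K_2$ disjoint, $K_1\cup K_2$ is an outcome of the product. It is therefore not dominated by $(K_1\setminus L_1)\cup(K_2\setminus L_2)$, so $M_1+M_2$ is safe.

In particular, adding non-losing coalitions to a safe multiset keeps it safe.

\medskip\noindent\textbf{Step 2.} \emph{For every $r$ there is a multiset $T$ of non-losing coalitions such that $M+T_i$ is safe whenever $|M|\le r$ and $i\in N$. Here $T_i$ consists of the members of $T$ that do not contain $i$.}

For every possible $D$ and every agent $i$, we find a multiset $Q_{D,i}$ of non-losing coalitions, none containing $i$, such that $\{D\}+Q_{D,i}$ is safe. If $D$ is non-losing, take the empty multiset. If $D$ is losing and $i\in D$, take $\{N\setminus D\}$.

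If $D$ is losing and $i\notin D$, take an outcome $J$ that contains a formula with support $D$. The set $J_i$ of agent $i$ does not dominate $J$. So the supports in $J\setminus J_i$ form a safe multiset, which includes $D$ and has no member containing $i$. Delete all its losing members except one copy of $D$. The result is safe, since adding losing coalitions to a bad multiset keeps it bad. Let $Q_{D,i}$ be its non-losing part.

Let $T$ be the sum of $r$ copies of every $Q_{D,i}$. Then $M+T_i$ is the sum of the multisets $\{D\}+Q_{D,i}$ for $D\in M$ and of some non-losing coalitions. It is safe by Step~1.

\medskip\noindent\textbf{Step 3.} \emph{Let $F\ne\emptyset$ consist of losing coalitions, and let $Q_1,Q_2$ consist of non-losing ones. If $F+Q_1$ and $F+Q_2$ are bad, so is $F+Q_1+Q_2$.}

Take $T$ from Step~2 for $r=|F|+|Q_1|+|Q_2|$. Regard $F$, $Q_1$, $Q_2$ and two copies $T^1,T^2$ of $T$ as disjoint sets of issues with the given supports. For $j=1,2$, put $K_j=F\cup Q_j\cup T^j$ and
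\[X_j=\{K_j,\,T^j\}\ \cup\ \{x\cup(T^j\setminus T^j_i)\mid x\subseteq F\cup Q_j,\ i\in N\}.\]
The second family contains the set of every agent. So $X_j$ is a problem, and its projection on $F$ is $2^F$. The set $K_j$ is dominated by $T^j$. A member of the second family that meets $F$ is dominated by the member obtained by deleting one element of $F$. Hence all outcomes of $X_1$ and $X_2$ are disjoint from $F$. By \oas, so are all outcomes of $X_1\bowtie X_2$.

It follows that some $y\in X_1\bowtie X_2$ dominates $K_1\cup K_2$. Suppose that $y\cap K_j$ were in the second family for some $j$. The supports of the issues missing from $y$ would then consist of $M+T_i$, for some $i$ and some $M$ with $|M|\le r$, and possibly of further non-losing coalitions. This multiset is safe, a contradiction. So $y\cap K_j\in\{K_j,T^j\}$ for both $j$. As $F$ is non-empty and $y\ne K_1\cup K_2$, we get $y=T^1\cup T^2$. Thus $F+Q_1+Q_2$ is bad.

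\medskip\noindent\textbf{Step 4.} For a possible losing coalition $D$, let $\beta(D)$ be the set of non-losing $B$ such that $\{D,B\}$ is bad. We claim that \emph{$M$ is bad if and only if, for some losing $D\in M$, all non-losing members of $M$ lie in $\beta(D)$.}

Write $M=F+Q$, where $F$ is the losing part. If such a $D$ exists, then $\{D\}+Q$ is bad by repeated use of Step~3, and adding the rest of $F$ keeps it bad. Conversely, let $M$ be bad. Then $F\ne\emptyset$ by Step~1. Suppose that for each $D\in F$ there is $B_D\in Q$ such that $\{D,B_D\}$ is safe. The sum of $F$ and $|F|$ copies of $Q$ is bad by Step~3. But it is also the sum of the pairs $\{D,B_D\}$ and of non-losing coalitions, so it is safe by Step~1. This contradiction proves the claim.

The sets $\beta(D)$ are nested. Indeed, if $B_1\in\beta(D_1)\setminus\beta(D_2)$ and $B_2\in\beta(D_2)\setminus\beta(D_1)$, then the bad multiset $\{D_1,B_1\}+\{D_2,B_2\}$ contradicts the claim.

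\medskip\noindent\textbf{Step 5.} We turn the nested sets into intervals, as in the representation of interval orders~\cite{Fishburn}. Let $W_0$ be the set of winning coalitions that are not absolute. Put $\ell=h=2^n+2$ on absolute coalitions, and $\ell=h=0$ on losing ones. For every other coalition $B$, put
\begin{align*}
\ell(B)&=1+|\beta(N\setminus B)|\ \text{ if } B\in W_0,\qquad \ell(B)=0\ \text{ otherwise},\\
h(B)&=\max\bigl(\{0\}\cup\{\ell(C)\mid C\in W_0,\ B\notin\beta(N\setminus C)\}\bigr).
\end{align*}
We have $\ell\le h$, because $C\notin\beta(N\setminus C)$ for $C\in W_0$. By nestedness, for $C\in W_0$ and $B$ neither losing nor absolute,
\begin{equation}\label{eq:beta}
B\in\beta(N\setminus C)\iff \ell(C)>h(B).
\end{equation}

Let $R'$ be the interval rule of $(\ell,h)$. Fix a profile $P$, and let $\JJ_0$ consist of the members of $\JJ_\A$ that contain all formulas with absolute support. Then $\emptyset\ne R(P)\subseteq\JJ_0$. In the relation of $R'$, every member of $\JJ_0$ dominates every member of $\JJ_\A\setminus\JJ_0$. So $R'(P)\subseteq\JJ_0$ as well.

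For distinct $J,J'\in\JJ_0$, the supports in $J\setminus J'$ are possible and not absolute. The losing ones among them are the complements of the supports in $J'\setminus J$ that belong to $W_0$. All other formulas of $J'\setminus J$ have $\ell=0$. By Step~4 and~\eqref{eq:beta}, the relations of $R$ and $R'$ therefore coincide on $\JJ_0$. In a finite strict partial order, every dominated element is dominated by an undominated one. Hence both rules return the members of $\JJ_0$ that are undominated within $\JJ_0$, and $R(P)=R'(P)$.
\end{proof}

\section{The Finest Separable Rules}\label{sec:finest}

We now drop the dominance relation and keep only two of its consequences, neutrality and contraction. To treat anonymous and non-anonymous rules together, fix a group $G$ of permutations of $N$. It partitions the coalitions into orbits. For an orbit $c$, let $\bar c$ be the orbit of the complementary coalitions.

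\begin{definition}[Ranking rule]
A \emph{$G$-ranking} is a list $(c_1,\dots,c_L)$ of distinct orbits that contains exactly one of $c$ and $\bar c$ whenever $c\ne\bar c$, and no orbit with $c=\bar c$. Its \emph{$G$-ranking rule} is the interval rule with $\ell=h=L+1-k$ on $c_k$, and $\ell=h=0$ on unlisted orbits.
\end{definition}

If $G$ is trivial, we are ranking individual coalitions. If $G$ contains all permutations, we are ranking sizes. By Example~\ref{ex:tolerance}, listing the strict majority sizes in decreasing order gives \ra.

\begin{theorem}\label{thm:minimal}
Every neutral, $G$-invariant rule that satisfies contraction and \oas\ contains a $G$-ranking rule. The $G$-ranking rules are exactly the inclusion-minimal rules with these four properties.
\end{theorem}

The proof uses three lemmas, in which $R$ is a rule with the four properties. Its winning coalitions form a union of orbits. Call a problem on $K$ \emph{positive} if every element of $K$ has a winning support. Call a set of issues \emph{contested} if no agent supports all of them. Inconsistent sets are contested. Contraction and~\eqref{eq:product} give at once:

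\begin{obs}\label{obs:free}
If $X\times2^D\subseteq Y$ are positive problems with the same issues and supports, then every outcome of $Y$ that lies in $X\times 2^D$ contains $D$.
\end{obs}

Let $X$ be a positive problem and $S$ a contested set of its issues. Let $D$ be a set of new issues with winning supports, and let $Z\subseteq2^D$. Define
\[X[S,Z]=\{x\cup z\mid x\in X,\ z\subseteq D,\ \text{and } z\in Z\text{ if }S\subseteq x\}.\]
Since $S$ is contested, this is a positive problem. We say that $(X,S)$ \emph{tolerates} $Z$ if some outcome of $X[S,Z]$ contains $S$.

The first lemma is the only place where the proof applies \oas\ with a non-empty overlap. It glues two copies of a problem, a device that also appears in the counterexample for \med\ and \mcc\ in~\cite{LSV}.

\begin{lemma}\label{lem:split}
If $(X,S)$ tolerates $Z_1$ and $Z_2$, defined on disjoint sets $D_1$ and $D_2$, then it tolerates $Z_1\times Z_2$.
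\end{lemma}

\begin{proof}
Let $D=D_1\cup D_2$ and $Y=X[S,Z_1\times Z_2]$, and suppose that no outcome of $Y$ contains $S$. All outcomes then lie in the problem $\{x\in X\mid S\not\subseteq x\}\times2^D\subseteq Y$. By Observation~\ref{obs:free}, they all contain $D$.

Take a disjoint copy $(X',S')$ of $(X,S)$, and let $Y'=X'[S',Z_1\times Z_2]$, with the same set $D$. By neutrality, all outcomes of $Y'$ contain $D$ too. So \oas\ applies, and no outcome of $Y\bowtie Y'$ contains $S$. On the other hand,
\[Y\bowtie Y'\subseteq X[S,Z_1]\times X'[S',Z_2].\]
By~\eqref{eq:product}, the right-hand side has an outcome containing $S\cup S'$. Its intersection with $D$ belongs to $Z_1\times Z_2$, so it lies in $Y\bowtie Y'$. By contraction it is an outcome of $Y\bowtie Y'$, a contradiction.
\end{proof}

We build the ranking from the top. Let $\sigma=(c_1,\dots,c_k)$ be a list of distinct winning orbits, possibly empty. In a positive problem on $K$, let $K_{\le j}$ be the set of issues with support in $c_1\cup\dots\cup c_j$. A \emph{base} for $\sigma$ is a set $S\subseteq K_{\le k}$ such that, for every $j\le k$, the set $S\cap K_{\le j}$ is a maximal consistent subset of $K_{\le j}$. Bases are Brewka's preferred subtheories~\cite{Brewka}. They depend only on the projection on $K_{\le k}$, and they are members of it. A union of bases of the factors of a product is a base of the product.

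For a set $U$ of winning orbits outside $\sigma$, let $K_U$ be the set of issues with support in $\bigcup U$. Consider the statement
\begin{quote}
$H(\sigma,U)$: in every positive problem, if $S$ is a base for $\sigma$ and $S\cup K_U$ is consistent, then some outcome contains $S\cup K_U$.
\end{quote}
Our aim is to prove $H(\sigma,\emptyset)$ for a list of all winning orbits. We shall find each entry of the list by eliminating the other candidates one at a time.

Call $u\in U$ \emph{expendable in $U$} if the following holds. Let $X$ be a positive problem with all supports in $c_1\cup\dots\cup c_k$, and let $S$ be a base of $X$. Let $T$ be a set of new issues with supports in $\bigcup U$ such that $S\cup T$ is contested, and let $b$ be a further new issue with support in $u$. Then $S\cup T$ is an outcome of
\begin{equation}\label{eq:clause}
\{x\in X\times2^{T\cup\{b\}}\mid S\cup T\cup\{b\}\not\subseteq x\}.
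\end{equation}
Equivalently, $(X\times2^T,S\cup T)$ tolerates the family $\{\emptyset\}$ on $\{b\}$.

\begin{lemma}\label{lem:expendable}
If $H(\sigma,\emptyset)$ holds and $U\ne\emptyset$, then some orbit is expendable in $U$. If moreover $G$ contains all permutations and $R$ is monotone, then the orbit with the smallest coalition size is expendable in $U$.
\end{lemma}

\begin{proof}
Suppose that every $u\in U$ has a counterexample $(X_u,S_u,T_u,b_u)$, and let $Y_u$ be the corresponding problem~\eqref{eq:clause}. For $g\in G$, let $gX_u$ be a new copy of $X_u$ in which each support $C$ is replaced by $g(C)$. Let $\widehat X$ be the product of all the problems $gX_u$, and let $\widehat S$ be the union of all the copies of the sets $S_u$. Choose $p\ge2$ larger than every $|T_u|$, and let $\widehat T$ consist of $p$ new issues for each coalition in $\bigcup U$. The set $\widehat S\cup\widehat T$ is contested, and remains so if one element of $\widehat T$ is deleted. So
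\[Y=\{x\in\widehat X\times2^{\widehat T}\mid\widehat S\cup\widehat T\not\subseteq x\}\]
is a positive problem, and $\widehat S$ is a base of it.

By $H(\sigma,\emptyset)$, some outcome $y$ of $Y$ contains $\widehat S$. It omits some $t\in\widehat T$. If it omitted another $t'\in\widehat T$, it would lie in the problem
\[\{x\in\widehat X\times2^{\widehat T\setminus\{t'\}}\mid\widehat S\cup(\widehat T\setminus\{t'\})\not\subseteq x\}\times2^{\{t'\}}\subseteq Y,\]
contrary to Observation~\ref{obs:free}. As $\widehat S$ is maximal in $\widehat X$, we get $y=(\widehat S\cup\widehat T)\setminus\{t\}$.

Let $u$ be the orbit of $C(t)$. Each $f\in G$ acts on the issues of $Y$. It sends each copy $gX_v$ to the copy $(fg)X_v$, and the issues of $\widehat T$ with support $C$ to those with support $f(C)$. This action preserves $Y$ and $\widehat S$, and it permutes the agents' sets by $f$. Issues of $\widehat T$ with equal supports can also be exchanged. By neutrality and $G$-invariance, $(\widehat S\cup\widehat T)\setminus\{b\}$ is therefore an outcome for every $b\in\widehat T$ with support in $u$.

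Identify $X_u$ with its copy for the identity of $G$, and embed $T_u\cup\{b_u\}$ in $\widehat T$, preserving supports. Consider the product of $Y_u$, the other factors of $\widehat X$, and $2^{\widehat T\setminus(T_u\cup\{b_u\})}$. It is contained in $Y$, and it contains $(\widehat S\cup\widehat T)\setminus\{b_u\}$. Contraction and~\eqref{eq:product} give $S_u\cup T_u\in R(Y_u)$, a contradiction.

For the second assertion, let $u$ be the orbit with the smallest coalition size, and consider a problem~\eqref{eq:clause}. Shrink the supports in $T$ until they belong to $u$. The first assertion, applied to $\{u\}$, shows that $S\cup T$ is now an outcome. Restore the supports, one agent and one issue at a time. The set $S\cup T$ is contested throughout, so all intermediate profiles are consistent. By monotonicity, $S\cup T$ remains an outcome.
\end{proof}

\begin{lemma}\label{lem:eliminate}
Suppose that $H(\sigma,U)$ holds and that $u$ is expendable in $U$. Then $H(\sigma,U\setminus\{u\})$ holds. If $U=\{u\}$, then $H((c_1,\dots,c_k,u),\emptyset)$ holds as well.
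\end{lemma}

\begin{proof}
Let $X$ be a positive problem on $K$ with base $S$. Let $S'$ be a maximal consistent subset of $K_{\le k}\cup K_U$ that contains $S\cup K_{U\setminus\{u\}}$. Both assertions follow if we show that some outcome contains $S'$.

Write $S'=S\cup T$ with $T\subseteq K_U$, and let $F=K_U\setminus T$. All supports in $F$ belong to $u$. If $F=\emptyset$, we are done by $H(\sigma,U)$. Otherwise, pick $b\in F$. The set $S'\cup\{b\}$ is inconsistent, hence contested. Take a new issue $e$ with $C(e)=C(b)$, replace $X$ by $X\times2^{\{e\}}$, and add $e$ to $T$ and $S'$. By~\eqref{eq:product} it suffices to treat this new problem. So we may assume that $S'$ is contested.

Let $X_0$ be the projection of $X$ on $K_{\le k}$, and put
\[Y=X_0\times2^T,\qquad D=K\setminus(K_{\le k}\cup K_U),\qquad Z=\{z\subseteq D\mid S'\cup z\in X\}.\]
By maximality of $S'$, the members of $X$ that contain $S'$ are exactly the sets $S'\cup z$ with $z\in Z$. In particular $Z\ne\emptyset$. In the problem $Y[S',Z]$, the set $S$ is a base, the issues with support in $\bigcup U$ are those of $T$, and $S\cup T$ is consistent. So $(Y,S')$ tolerates $Z$, by $H(\sigma,U)$. Since $u$ is expendable, it also tolerates $\{\emptyset\}$ on $\{b\}$ for every $b\in F$.

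By repeated use of Lemma~\ref{lem:split}, $(Y,S')$ tolerates the product $Z^*$ of these families, which is $Z$ regarded as a family on $D\cup F$. Thus $Y[S',Z^*]$ has an outcome containing $S'$. As $S$ is maximal in $X_0$, this outcome is $S'\cup z$ for some $z\in Z$, and so it lies in $X$. Since $X\subseteq Y[S',Z^*]$, contraction makes it an outcome of $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
The statement $H(\sigma,\emptyset)$ is trivial for the empty list. Suppose that it holds for $\sigma$, and that the set $U$ of all winning orbits outside $\sigma$ is non-empty. We first check $H(\sigma,U)$. Let $S$ be a base of $X$ such that $S\cup K_U$ is consistent. By maximality of $S$, this set is a member of $X$. By $H(\sigma,\emptyset)$, the set $S$ is an outcome of the projection $X_0$ of $X$ on $K_{\le k}$. So $S\cup K_U$ is an outcome of $X_0\times2^{K_U}$, and by contraction it is an outcome of $X$.

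Lemmas~\ref{lem:expendable} and~\ref{lem:eliminate} now let us remove orbits from $U$ until one is left, and then append this orbit to $\sigma$. Repeating the process, we obtain a list $\sigma$ of all winning orbits such that
\begin{equation}\label{eq:bases}
\text{every base for $\sigma$ of every positive problem is an outcome.}
\end{equation}

Complements of winning coalitions are losing, so we can append orbits to $\sigma$ to get a $G$-ranking. Let $J$ be an outcome of its rule on an arbitrary profile. Let $K$ be the set of formulas with winning support, let $X$ be the projection on $K$, and let $K'$ contain one formula of each remaining issue. The scan begins with $K$, in the order of $\sigma$. So $J\cap K$ is a base of $X$, and hence belongs to $R(X)$. The supports in $K'$ are neither winning nor losing, so $R(2^{K'})=2^{K'}$. Thus $J$ is an outcome of $R$ on $X\times2^{K'}$, and by contraction on the original problem. This proves the first assertion.

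Ranking rules have the four properties, by Proposition~\ref{prop:oas} and Observation~\ref{obs:dominance}. To prove the second assertion, it remains to show that two $G$-ranking rules with $R_\sigma\subseteq R_\tau$ are equal. One-issue problems show that $\sigma$ and $\tau$ list the same orbits. Let $J\in R_\tau(P)$ and $\varphi\notin J$. We check condition (b) of Lemma~\ref{lem:stack} for $\sigma$. It is trivial if the orbit of $C(\varphi)$ is unlisted.

Otherwise, let $B$ consist of the members of $J$ whose orbit is listed in $\tau$ no later than that of $\varphi$. The set $B\cup\{\varphi\}$ is inconsistent, hence contested. Take new issues with the same supports, and consider the problem formed by all proper subsets of them. On this problem, each of the two rules rejects exactly one issue, taken from the last orbit present in its own list. Since $R_\sigma\subseteq R_\tau$, the orbit of $\varphi$ is the last one present for $\sigma$ too. So (b) holds for $\sigma$, and $J\in R_\sigma(P)$.
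\end{proof}

We can now single out the two rules for which \oas\ was established in~\cite{LSV}.

\begin{theorem}\label{thm:ra}
Consider the rules that satisfy anonymity, neutrality, monotonicity, contraction and \oas.
\begin{itemize}
\item[(i)] \ra\ is one of them, and all of them contain \ra.
\item[(ii)] \mc\ is one of them, and all those that depend on the profile only through $m(P)$ contain \mc.
\end{itemize}
\end{theorem}

\begin{proof}
Both rules are anonymous interval rules. They are monotone because condition (b) is preserved when a member of $J$ gains a supporter and its negation loses one. Let $R$ have the five properties.

\medskip\noindent\textbf{(i)} Supersets of winning coalitions are winning. Indeed, if $\emptyset$ is an outcome of $2^{\{a\}}$, then by monotonicity it remains one when $a$ loses a supporter. So the winning sizes form an upper segment, possibly empty, of the strict majority sizes. Run the proof of Theorem~\ref{thm:minimal} with the group of all permutations. By Lemma~\ref{lem:expendable} we may always eliminate the smallest size in $U$, so the winning sizes are listed in decreasing order. Append the other strict majority sizes in decreasing order. The resulting ranking rule is \ra.

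\medskip\noindent\textbf{(ii)} Let $J\in\mc(P)$, $K=m(P)$ and $S=J\cap K$. Let $K'$ contain one formula of each tied issue. As $S$ is a maximal consistent subset of $K$, the given problem is contained in
\[Y=\{x\subseteq K\cup K'\mid\text{if }S\subseteq x\text{ then }x\cap K=S\}.\]
Shrink every support in $K$ to size $\lfloor n/2\rfloor+1$. The profile remains consistent, since $Y$ is closed under subsets, and its majoritarian set is unchanged. Now $J$ satisfies condition (b) for \ra\ on $Y$, so $J\in R(Y)$ by (i). The same then holds for the original supports, and contraction gives $J\in R(P)$.
\end{proof}

If the number of agents may vary, a form of Tideman's resolvability~\cite{Tideman} turns (i) into an equality. Write $2P+J$ for the profile made of two copies of $P$ and one more agent with judgment set $J$.

\begin{corollary}
\ra\ is the only rule that has the five properties of Theorem~\ref{thm:ra} for every $n$ and satisfies $R(2P+J)=\{J\}$ whenever $J\in R(P)$.
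\end{corollary}

\begin{proof}
Let $\psi\in J$ and $\varphi\notin J$ have $s$ and $t$ supporters in $P$. In $2P+J$ they have $2s+1$ and $2t$ supporters, and the conditions $s\ge t$, $2s+1\ge2t$ and $2s+1>2t$ are equivalent. By Lemma~\ref{lem:stack}, $J\in\ra(P)$ if and only if $J\in\ra(2P+J)$. In that case every $\varphi\notin J$ is inconsistent with members of $J$ that have strictly more supporters in $2P+J$, so every admissible scan returns $J$. Hence \ra\ has the additional property.

Conversely, let $R$ have all six properties. Then $\ra\subseteq R$. If $J\in R(P)$, then $\ra(2P+J)\subseteq R(2P+J)=\{J\}$, and so $J\in\ra(P)$.
\end{proof}

We turn to negative results. Call a rule \emph{optimizing} if, whenever the constraint is strengthened so that the profile and at least one outcome stay consistent, the new outcomes are exactly the old ones that stay consistent. This is Arrow's choice axiom~\cite{Arrow}, and it implies contraction. It holds for every rule that maximizes an objective not depending on $\Gamma$, whether or not the objective is additive.

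\begin{corollary}\label{cor:optimizing}
A neutral optimizing rule satisfies \oas\ if and only if there are an agent $i$ and a family $W$ of coalitions, all containing $i$, such that for every profile
\[R(P)=\{J\in\JJ_\A\mid\varphi\in J\text{ whenever }C(\varphi)\in W\}.\]
\end{corollary}

\begin{proof}
A rule of this form is the interval rule in which $\ell=h$ is the indicator of $W$, so it satisfies \oas. Conversely, let $R$ be neutral and optimizing, let it satisfy \oas, and let $W$ be its family of winning coalitions.

Suppose that no agent belongs to all members of $W$. Apply~\eqref{eq:bases} with the trivial group, and let $C$ be the last coalition of the list. Let $S$ have one issue for each member of $W$, so that $S$ is contested. Let $s\in S$ and two new issues $b,b'$ have support $C$. Let $Y$ consist of the proper subsets of $S\cup\{b,b'\}$, and let $X$ consist of the members of $Y$ that do not strictly contain $S$. The set $(S\setminus\{s\})\cup\{b,b'\}$ is a base of $Y$ and lies in $X$, so $R(X)=R(Y)\cap X$. The set $S$ is a base of $X$, so $S\in R(Y)$. But $S$ lies in $\{x\mid x\subsetneq S\cup\{b\}\}\times2^{\{b'\}}\subseteq Y$, contrary to Observation~\ref{obs:free}.

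So some agent $i$ belongs to all members of $W$. By~\eqref{eq:product}, the outcomes of an unconstrained problem $2^K$ are the judgment sets that contain all formulas with winning support. The set $J_i$ is one of them, and it belongs to every problem on $K$ with the same supports. As $R$ is optimizing, the formula follows.
\end{proof}

In particular, for every $n\ge3$, no neutral optimizing rule that follows strict majorities on a single issue satisfies \oas. This includes \med, \mcc, leximax and all additive majority rules with a strictly increasing gain function. Also, a rule that satisfies contraction and always has a single outcome is optimizing. If it is neutral and satisfies \oas, it is therefore a dictatorship.

Lastly, we check that each hypothesis of Theorem~\ref{thm:ra}(i) is needed.

\begin{proposition}\label{prop:independence}
Let $n\ge3$. For each of the five properties in Theorem~\ref{thm:ra}, some rule has the other four and does not contain \ra.
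\end{proposition}

\begin{proof}
Take atoms $s_1,\dots,s_n,b,b'$ and the constraint $(b\leftrightarrow b')\wedge\neg(s_1\wedge\dots\wedge s_n\wedge b)$. Let $C(s_i)=N\setminus\{i\}$ and $C(b)=C(b')=N\setminus\{1\}$. Then $S=\{s_1,\dots,s_n\}$ is an outcome of \ra. None of the rules below returns it.

\medskip\noindent\textbf{Anonymity.} Take the dictatorship of agent $1$, which is an interval rule.

\medskip\noindent\textbf{Monotonicity.} Take the interval rule with $\ell(C)=h(C)=-|C|$, which rejects all the atoms.

\medskip\noindent\textbf{OAS.} Take \med, which rejects only one atom.

\medskip\noindent\textbf{Neutrality and contraction.} Consider a rule that scans in all orders of non-increasing score $|C(\varphi)|+\varepsilon_\A(\varphi)$, where $\varepsilon_\A(\varphi)\in\{0,1/2\}$ does not depend on the profile. The proof of Lemma~\ref{lem:stack} applies to these scores, so the rule is anonymous and monotone.

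Suppose that, for every IOD, $\varepsilon_\A(\varphi)$ is the maximum of $\varepsilon_{\A_j}(\varphi)$ over the parts containing $\varphi$. Then the proof of Proposition~\ref{prop:oas} applies with two changes. In the first half, check (b) for $\varphi$ in a part where its maximum is attained. In the second half, order each part by its own scores, breaking ties by the given order on $\A$. In a part where $\varphi$ attains its maximum, every formula before $\varphi$ also precedes it in $\A$, as that argument requires. So the rule satisfies \oas.

To drop neutrality, let $\varepsilon=1/2$ on the atom $b$ only. Contraction holds by condition (b), and $b$ is always accepted in our example.

To drop contraction, let $\varepsilon_\A(\varphi)=1/2$ exactly when $\varphi$ is \emph{rigid}, meaning that replacing $\varphi$ by $\neg\varphi$ makes some member of $\JJ_\A$ inconsistent. This rule is neutral. A formula that is rigid in a part of an IOD is rigid in $\A$, because a witness extends to $\A$. A formula that is rigid in no part containing it is not rigid in $\A$, by the definition of an IOD. So the maximum condition holds. In our example $b$ is rigid and no $s_i$ is, so again $b$ is always accepted.
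\end{proof}

\section{Discussion}\label{sec:discussion}

The two rules shown to satisfy \oas\ in~\cite{LSV} are both sequential, and our results explain why. Among dominance rules, \oas\ is equivalent to scanning along an interval order on coalitions. Among neutral rules with contraction, it forces a rule to return all outcomes of some ranking rule. With anonymity and monotonicity this ranking rule can be taken to be \ra, so the ties of \ra\ are unavoidable.

These results do not describe every rule that satisfies \oas. Outside the dominance rules, we have identified the minimal neutral rules with contraction, but not all the larger ones. We have not treated rules that measure distances inside the set of consistent judgment sets, such as the reversal scoring and geodesic rules. The proofs also use agendas of unbounded size, so they give no conclusion about a rule defined only on a fixed family such as the preference agendas.

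The last rule in Proposition~\ref{prop:independence} shows that, without contraction, priorities can depend on the logical position of an issue as well as on its support. It would be interesting to know which dependences of this kind are compatible with \oas.

\end{document}
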